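# A square Dini threshold for V cycle algebraic multilevel preconditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Notay's V cycle preconditioner, in which a recursive block factorization is stabilized by smoothing, together with the accompanying rule that forms coarse grid matrices by harmonic averaging along grid lines. We determine how much coefficient regularity it needs. The setting is the five point Dirichlet problem on the unit square, with harmonically averaged edge weights, exact solves with the fine grid block, and any fixed number of damped Jacobi steps.

Among coefficients with values in $[\frac12,2]$ and a given concave modulus of continuity $\omega\le1$, the worst condition number with $\ell$ levels lies between two exponentials of $\sum_{k\le\ell}\omega(2^{-k})^2$. The method is thus optimal on the whole class if and only if $\int_0^1\omega(t)^2\,dt/t<\infty$. Coefficients within $\delta$ of a constant can cause a growth like $h^{-c\delta^2}$, where $c>0$ does not depend on the number of smoothing steps.

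The upper bound rests on an algebraic result for general V cycles. Under standard assumptions on the smoothers, spectral perturbations of the matrices of a variational hierarchy accumulate through the sum of their squares.

**keywords:** preconditioning, multigrid, non-Galerkin coarse grid matrices, rough coefficients.

**AMS classification:** 65F08, 65F10, 65N55.

## 1 Introduction

We are concerned with multilevel preconditioners $B$ for the five point discretization $A\mathbf u=\mathbf b$ of

$$-\partial_x\,a_x\,\partial_xu-\partial_y\,a_y\,\partial_yu=f \tag{1.1}$$

on the unit square, with homogeneous Dirichlet conditions. We call $B$ optimal when the condition number $\kappa(B^{-1}A)$ is bounded independently of the mesh size $h$.

Notay [9] showed that a recursive $2\times2$ block factorization gives an optimal V cycle once smoothing is added on the coarse levels, provided that an approximation property holds. For finite differences, he recommends a cheap rule, derived from [10], to form the coarse grid matrices. The rule preserves the five point pattern and gives a two-level method whose condition number depends only on the contrast of the coefficients. When these vary inside the coarse cells, the matrices are no longer Galerkin products, and the use of the rule in the V cycle is presented as empirical [9, §4.4].

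This raises the question studied here: *how rough may the coefficients be before smoothing ceases to stabilize the V cycle?*

Existing theory gives sufficient conditions. Non-inherited forms are treated in [4], and forms defined by numerical quadrature in [1, 7]. Algebraic bounds for inexact coarse grid matrices are given in [6, 11, 15]. Applied recursively, these algebraic bounds lose a factor $1+\mathcal O(\epsilon_k)$ at a level where the relative error is $\epsilon_k$. One therefore asks that $\sum\epsilon_k$ be bounded, as is also done for the sparsified hierarchies of [8]. For (1.1), this amounts to Dini continuity of the coefficients.

On the negative side, growth of iterated prolongations is a known obstacle for non-nested methods [12]. Wong [13] recently proved divergence of cell-centred V cycles in which the prolongation doubles the energy at every level.

We show that the relevant quantity is $\sum\epsilon_k^2$. The first order effect of a perturbation is absorbed by the energy that the smoother dissipates at the same level. This holds for general V cycles, and no approximation property is needed.

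The second order effect cannot be absorbed. For any number of damped Jacobi steps, we construct continuous coefficients, as close to 1 as desired, for which it accumulates from level to level. Together, the two bounds identify the square Dini condition as the exact threshold. The same condition is known to govern the absolute continuity of elliptic measure [5], but we have not met it in multigrid theory.

Section 2 describes the method and states the main theorem. The upper bounds are proved in Section 3 and the lower bound in Section 4. Section 5 discusses variants and limitations.

## 2 Algebraic multilevel preconditioning with line averaging

Level $k$ is the uniform grid of size $h_k=2^{-k}$. Its matrix is defined by

$$v^tA_kv=\sum_ea_e\,\bigl(v(e_+)-v(e_-)\bigr)^2,\qquad a_e=\Bigl(\frac1{h_k}\int_e\frac1a\Bigr)^{-1}. \tag{2.1}$$

Here $e$ runs over the grid edges, with endpoints $e_\pm$, and $v=0$ on the boundary. One takes $a=a_x$ on horizontal edges and $a=a_y$ on vertical ones. We write $D_k=diag(A_k)$, and $\Lambda_k$ for the matrix with all $a_e=1$. The system matrix is $A_\ell$, $\ell\ge2$.

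Partition $A_k$ with the nodes of level $k-1$ in the second block, and let $S_k$ be the Schur complement. The rule [9, (4.10)] replaces $A_{11}$ by the diagonal matrix with the same row sums, deletes zero rows and columns, and doubles the resulting Schur complement. Each coarse edge then receives the harmonic mean of the weights of its two halves. Hence the rule, started from $A_\ell$, generates precisely the matrices (2.1).

Let

$$Z_k=\begin{pmatrix}A_{11}^{-1}&0\\0&0\end{pmatrix},\qquad p_{A_k}=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix},\qquad J_k=I-\tfrac12D_k^{-1}A_k .$$

With $\nu\ge1$ smoothing steps, the preconditioner $B_\ell$ of [9] is defined by $M_1=A_1^{-1}$ and

$$B_k^{-1}=Z_k+p_{A_k}M_{k-1}\,p_{A_k}^t,\qquad I-M_kA_k=J_k^\nu\,(I-B_k^{-1}A_k)\,J_k^\nu . \tag{2.2}$$

Let $p_k$ be bilinear interpolation. Since $I-Z_kA_k$ is an $A_k$-orthogonal projector and $(I-Z_kA_k)p_k=p_{A_k}$, the recursion has the usual V cycle form

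$$M_k=\overline N_k+K_k\,p_kM_{k-1}p_k^t\,K_k^t,\qquad K_k=I-N_kA_k,\qquad \overline N_k=A_k^{-1}-K_kA_k^{-1}K_k^t, \tag{2.3}$$

with $K_k=J_k^\nu(I-Z_kA_k)$.

The eigenvalues of $B_\ell^{-1}A_\ell$ are 1 and those of $M_{\ell-1}S_\ell$. Moreover, if $\chi^{-1}\le a_x,a_y\le\chi$, then

$$\tfrac12A_{k-1}\le S_k\le\chi^2A_{k-1}, \tag{2.4}$$

where matrix inequalities are meant in the sense of quadratic forms. The left inequality follows by dropping the edges that do not lie on coarse lines. The right one follows from $S_k\le p_k^tA_kp_k$ and $p_k^t\Lambda_kp_k\le\Lambda_{k-1}$ (see (3.9) below).

A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The coefficients have modulus $\omega$ if both satisfy $|a(z)-a(z')|\le\omega(|z-z'|_\infty)$. We set

$$\Sigma_\ell=\sum_{k=1}^\ell\omega(h_k)^2 .$$

**Theorem 2.1** *Let $\nu\ge1$ and let $\omega$ be a modulus.*

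*(i) If $a_x,a_y$ have modulus $\omega$ and take values in $[\chi^{-1},\chi]$, then*

$$\kappa(B_\ell^{-1}A_\ell)\le C_{\nu,\chi}\exp(C_\chi\Sigma_\ell)\qquad\text{for all }\ell .$$

*(ii) If $\omega\le1$, there exist $a_x,a_y$ with modulus $\omega$, with $|a_x-1|,|a_y-1|\le\frac12\omega(1)$, and depending on $\nu$ but not on $\ell$, such that*

$$\kappa(B_\ell^{-1}A_\ell)\ge c_\nu\exp(c\,\Sigma_\ell)\qquad\text{for all }\ell .$$

*All constants are positive and depend only on their subscripts. In particular, $c$ is an absolute constant.*

The sums $\Sigma_\ell$ are bounded if and only if $\int_0^1\omega(t)^2dt/t<\infty$. For instance, let $\omega(t)\sim|\log t|^{-\alpha}$ near 0. The worst condition number is then bounded for $\alpha>\frac12$, lies between two positive powers of $\ell$ for $\alpha=\frac12$, and is $\exp(\Theta(\ell^{1-2\alpha}))$ for $0<\alpha<\frac12$.

**Corollary 2.1** *Let $0<\delta\le1$ and $h=h_\ell$. Over continuous coefficients with $|a_x-1|,|a_y-1|\le\delta/2$,*

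$$c_\nu\,h^{-c\delta^2}\le\sup\kappa(B_\ell^{-1}A_\ell)\le C_\nu\,h^{-C\delta^2},$$

*where $c,C>0$ are absolute constants.*

**Proof** All these coefficients have a modulus bounded by $\delta$, so that (i) gives the upper bound. For the lower bound, apply (ii) with $\omega(t)=\delta\min(1,t/h)$. ■

By (2.4), the two-level condition numbers in these examples are uniformly bounded. The deterioration arises in the recursion alone.

## 3 Theoretical analysis: upper bounds

We first consider an arbitrary recursion (2.3) on levels $1,\dots,n$, with symmetric positive definite $A_k$, arbitrary $p_k$, and $M_1=A_1^{-1}$. It is convenient to set $N_1=A_1^{-1}$, $K_1=0$ and $M_0=0$. We write $\|v\|_X^2=v^tXv$.

We assume that there are symmetric positive definite reference matrices $\widehat A_k$ and numbers $\epsilon_k\ge0$, $\beta\ge1$ such that

$$p_k^t\widehat A_kp_k\le\widehat A_{k-1},\qquad(1+\epsilon_k)^{-1}\widehat A_k\le A_k\le(1+\epsilon_k)\widehat A_k, \tag{3.1}$$

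$$N_kA_kN_k^t\le\beta\,\overline N_k . \tag{3.2}$$

A Galerkin hierarchy satisfies the first condition in (3.1) with equality. Condition (3.2) is mild. It holds with $\beta=1$ if $N_k$ is symmetric and $0\le N_k\le A_k^{-1}$, and with $\beta=\lambda_{\max}(D_k^{-1}A_k)$ for Gauss–Seidel. We set

$$\mathcal E=\sum_{k=1}^n\epsilon_k^2(1+\epsilon_k).$$

**Theorem 3.1** *If (3.1) and (3.2) hold, then*

$$\lambda_{\max}(M_n\widehat A_n)\le\exp\bigl(\beta\mathcal E+2\sqrt{\beta\mathcal E}\,\bigr). \tag{3.3}$$

**Proof** Fix $t>0$, and suppose that $M_{k-1}\le\lambda\widehat A_{k-1}^{-1}$ with $\lambda\ge1+t$. By (3.1), $p_kM_{k-1}p_k^t\le\lambda\widehat A_k^{-1}$. This is trivially true for $k=1$.

Drop the index $k$. For a vector $f$, let $r^2=f^t\overline Nf$ and $g=K^tf$. Then

$$\|g\|_{A^{-1}}^2=\|f\|_{A^{-1}}^2-r^2,\qquad\|f-g\|_{A^{-1}}^2=\|N^tf\|_A^2\le\beta r^2 .$$

The matrix $E=\widehat A^{-1}-A^{-1}$ satisfies $\pm E\le\epsilon A^{-1}$. Hence

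$$\|g\|^2_{\widehat A^{-1}}-\|f\|^2_{\widehat A^{-1}}=-r^2+(g-f)^tE\,(g+f)\le-r^2+2\epsilon\sqrt{\beta(1+\epsilon)}\;r\,\|f\|_{\widehat A^{-1}} .$$

Since $f^tMf\le r^2+\lambda\|g\|^2_{\widehat A^{-1}}$, we obtain

$$f^tMf\le\lambda\|f\|^2_{\widehat A^{-1}}-(\lambda-1)r^2+2\lambda\epsilon\sqrt{\beta(1+\epsilon)}\;r\,\|f\|_{\widehat A^{-1}} .$$

Maximizing over $r$ and using $\lambda/(\lambda-1)\le1+t^{-1}$ gives

$$M_k\le\lambda\Bigl(1+(1+t^{-1})\,\beta\,\epsilon_k^2(1+\epsilon_k)\Bigr)\widehat A_k^{-1}.$$

By induction, $\lambda_{\max}(M_n\widehat A_n)\le(1+t)\exp((1+t^{-1})\beta\mathcal E)$. Take $t=\sqrt{\beta\mathcal E}$, or let $t\to0$ if $\mathcal E=0$. ■

For the smallest eigenvalue, we adapt the telescoping argument of subspace correction theory [3, 14]. Let $X_k$, $k\ge2$, be symmetric positive definite matrices such that

$$X_k\le\beta'\,\overline N_k,\qquad N_kX_k^{-1}N_k^t\le\beta'\,\overline N_k . \tag{3.4}$$

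For point smoothers, $X_k$ is typically a multiple of $D_k^{-1}$.

**Theorem 3.2** *Assume (3.1), (3.2) and (3.4). Suppose that, for every $v$, there are vectors $u_1,\dots,u_n$ with $u_n=v$ such that*

$$\max_k\|u_k\|^2_{\widehat A_k}\le C_0\|v\|^2_{\widehat A_n},\qquad\sum_{k=2}^n\Bigl(\|u_k-p_ku_{k-1}\|^2_{X_k^{-1}}+\|\widehat A_kp_ku_{k-1}\|^2_{X_k}\Bigr)\le C_0\|v\|^2_{\widehat A_n}. \tag{3.5}$$

*Then*

$$\lambda_{\min}(M_n\widehat A_n)^{-1}\le C_0\,(1+\epsilon_1+3\beta'+3\beta\mathcal E). \tag{3.6}$$

**Proof** Let $f_n=\widehat A_nv$, $f_{k-1}=p_k^tK_k^tf_k$ and $r_k^2=f_k^t\overline N_kf_k$. By (2.3), $f_n^tM_nf_n=\sum r_k^2$. With $w_k=p_ku_{k-1}$ and $z_k=N_k^tf_k$, one has

$$f_k^tu_k-f_{k-1}^tu_{k-1}=f_k^t(u_k-w_k)+z_k^t\widehat A_kw_k+z_k^t(A_k-\widehat A_k)w_k .$$

By (3.4), the first two terms are at most $\sqrt{\beta'}\,r_k\|u_k-w_k\|_{X_k^{-1}}$ and $\sqrt{\beta'}\,r_k\|\widehat A_kw_k\|_{X_k}$. The third is at most

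$$\epsilon_k\|z_k\|_{A_k}\|w_k\|_{\widehat A_k}\le\epsilon_k\sqrt\beta\,r_k\|u_{k-1}\|_{\widehat A_{k-1}} .$$

Further, $f_1^tu_1\le r_1\sqrt{1+\epsilon_1}\,\|u_1\|_{\widehat A_1}$. Summing and applying the Cauchy–Schwarz inequality yields

$$\|v\|^4_{\widehat A_n}=(f_n^tu_n)^2\le f_n^tM_nf_n\cdot C_0(1+\epsilon_1+3\beta'+3\beta\mathcal E)\,\|v\|^2_{\widehat A_n},$$

which is (3.6). ■

Assumption (3.5) involves only the reference hierarchy and the $X_k$. It holds whenever the reference V cycle is optimal, as the next lemma shows.

**Lemma 3.1** *Let $p_k^t\widehat A_kp_k\le\widehat A_{k-1}$ and $X_k\le\widehat A_k^{-1}$. Let $\widehat M_n$ be the V cycle (2.3) with matrices $\widehat A_k$ and smoothers $N_k=X_k$. Then (3.5) holds with $C_0=27/\lambda_{\min}(\widehat M_n\widehat A_n)$.*

**Proof** Let $f_n=\widehat M_n^{-1}v$, define $f_k$ and $r_k$ as above for this cycle, and take $u_k=\widehat M_kf_k$. Then $\sum r_k^2=v^t\widehat M_n^{-1}v$ and $\|u_1\|_{\widehat A_1}=r_1$.

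For $k\ge2$, drop the index, and let $w=p_ku_{k-1}$, $\overline X=2X-X\widehat AX$ and $d=\|\widehat Aw\|_{\overline X}$. One has $X\le\overline X\le2X$, $\overline X\le\widehat A^{-1}$, and

$$u=\overline Xf+(I-X\widehat A)w .$$

Since $I-\widehat AX$ is a contraction in the $\overline X$ norm,

$$\|u\|^2_{\widehat A}\le\|w\|^2_{\widehat A}-d^2+2dr+r^2\le\|u_{k-1}\|^2_{\widehat A_{k-1}}-\tfrac12d^2+3r^2 .$$

Hence $\|u_k\|^2_{\widehat A_k}\le3\sum r_i^2$ and $\sum d_k^2\le6\sum r_k^2$. Finally, $\|\widehat Aw\|_X\le d$ and $\|u-w\|^2_{X^{-1}}\le(\sqrt2\,r+d)^2\le3(r^2+d^2)$. ■

Thus, when $\beta$ and $\beta'$ are bounded, an optimal Galerkin V cycle remains optimal under any spectral perturbations of its matrices for which $\sum\epsilon_k^2$ is bounded.

### Model problem analysis: proof of Theorem 2.1 (i)

Here $C$ depends only on $\chi$, $\|\cdot\|$ is the Euclidean norm, and $n=\ell-1$.

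*The smoother.* Write $J^\nu=I-RA$. Then $R$ is symmetric, $\frac12D^{-1}\le R\le\frac\nu2D^{-1}$, and $RAR\le R$. With $g=(I-AR)f$,

$$N^tf=Rf+Zg,\qquad f^t\overline Nf=f^t(2R-RAR)f+g^tZg\ge f^tRf+g^tZg . \tag{3.7}$$

As $ZAZ=Z$, condition (3.2) holds with $\beta=2$.

The graph of $\Lambda_{11}$ is bipartite, with degrees at most 4 on one side and 2 on the other. Therefore

$$\Lambda_{11}\ge(4-2\sqrt2)I\ge I, \tag{3.8}$$

and $\|Z\|\le\chi$. It follows from (3.7) that (3.4) holds with $X_k=I$ and $\beta'=C\nu$.

*The reference matrices.* Let $\widehat A_k$ be the five point matrix in which a horizontal edge $e$ at height $y_e$ has the weight

$$\widehat a_e=h_k^{-2}\int_e\int a_x(x,y)\,\varphi\Bigl(\frac{y-y_e}{h_k}\Bigr)dy\,dx,\qquad\varphi(t)=\max(0,1-|t|).$$

Vertical edges are treated symmetrically. The horizontal part of $v^t\widehat A_kv$ is the integral of $a_x$ times the linear interpolant, in $y$, of the squared horizontal difference quotients of $v$. The horizontal difference quotients of $p_ku$ are linear interpolants, in $y$, of those of $u$. Convexity of the square therefore gives

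$$p_k^t\widehat A_kp_k\le\widehat A_{k-1}. \tag{3.9}$$

Further, $|a_e-\widehat a_e|\le\omega(h_k)$. Hence (3.1) holds with $\epsilon_k=\min(\chi\,\omega(h_k),\chi^2)$, and $\mathcal E\le C\Sigma_\ell$.

*The decomposition.* At a node, let $a_i^\pm$ and $v_i^\pm$ denote the two edge weights and the two neighbouring values in direction $i=1,2$. Any five point matrix satisfies

$$-Av=\sum_{i=1}^2\Bigl(\frac{a_i^++a_i^-}2\,(v_i^+-2v+v_i^-)+(a_i^+-a_i^-)\,\frac{v_i^+-v_i^-}2\Bigr). \tag{3.10}$$

Each second difference has norm at most $\|\Lambda v\|$, and each central difference has norm at most $\|v\|_\Lambda$. Since $|\widehat a_i^+-\widehat a_i^-|\le\omega(h_k)$,

$$\|\widehat A_kv\|\le C\bigl(\|\Lambda_kv\|+\omega(h_k)\|v\|_{\Lambda_k}\bigr). \tag{3.11}$$

Given $v$ on level $n$, let $V$ be its sine interpolant. Let $V_k$ be the part of $V$ of degree less than $2^k$ in each variable, and let $u_k$ be the restriction of $V_k$ to level $k$. By Parseval's identity,

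$$\|u_k\|_{\Lambda_k}\le\|\nabla V\|_{L^2}\le C\|v\|_{\Lambda_n},\qquad\sum_kh_k^2\|\Delta V_k\|^2_{L^2}\le C\|\nabla V\|^2_{L^2}.$$

The frequencies of $V_k-V_{k-1}$ are of order $h_k^{-1}$, and the bilinear interpolation error of $V_{k-1}$ is a combination of second differences. Hence

$$\|\Lambda_ku_k\|+\|u_k-p_ku_{k-1}\|\le Ch_k\|\Delta V_k\|_{L^2}.$$

With (3.11) and $\|\widehat A_k\|\le8\chi$, this proves (3.5) with

$$C_0=C(1+\Sigma_\ell). \tag{3.12}$$

By (2.4), $S_\ell$ is spectrally equivalent to $\widehat A_{\ell-1}$, with constants depending only on $\chi$. Part (i) now follows from Theorems 3.1 and 3.2. ■

## 4 Theoretical analysis: the lower bound

Let $T_k=J_k^\nu p_{A_k}$. By (2.3),

$$M_k\ge T_kM_{k-1}T_k^t . \tag{4.1}$$

It thus suffices to find a vector whose energy grows under repeated application of the $T_k$.

We let the coefficient oscillate along the grid lines that first appear at some level $j$. The coarser matrices do not see this oscillation. Smoothing imprints it on a smooth vector, and the imprint survives on the finer levels, where those lines form a vanishing fraction of the grid. After a fixed number of levels the vector is smooth again, and the process can be repeated.

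We extend grid functions oddly, and coefficients evenly, to the torus $(\mathbb R/2\mathbb Z)^2$. All operators are defined on the torus in the same way, and they reduce to the original ones on odd functions.

On a grid of size $h$, let $\mathcal L=h^{-2}\Lambda$. Let $\|v\|_0^2$ be the mean of $|v|^2$, with inner product $\langle\cdot,\cdot\rangle$, and set

$$\|v\|_1=\|\mathcal L^{1/2}v\|_0,\qquad\|v\|_2=\|\mathcal Lv\|_0 .$$

For odd $v$, $\|v\|_1^2$ is the energy $v^t\Lambda v$ on the unit square. For grid functions, $\mathcal O(\cdot)$ refers to $\|\cdot\|_0$. The constants $c$, $C$, and those in $\mathcal O(\cdot)$, are absolute. In particular, they do not depend on $\nu$.

We write $J_0$, $Z_0$, $p_0$ and $T^0=J_0^\nu p_0$ for the operators $J$, $Z$, $p_A$ and $T$ associated with $\Lambda$. Since $J_0=I-h^2\mathcal L/8$ has its spectrum in $[0,1]$,

$$\|J_0^iw\|_1\le Ch^{-1}(i+1)^{-1/2}\|w\|_0,\qquad\|(I-J_0^i)w\|_1\le C\sqrt i\,h\|w\|_2 . \tag{4.2}$$

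The Schur complement $S_0$ of $\Lambda_k$ satisfies $0\le S_0\le\Lambda_{k-1}$, and it commutes with $\Lambda_{k-1}$ by translation invariance. Also, $\Lambda_kp_0u$ equals $S_0u$ on the coarse nodes and vanishes elsewhere. On vectors supported by the coarse nodes, $J_0$ multiplies the squared Euclidean norm by at most $\frac14+\frac8{64}=\frac38$. Taking the scaling of the norms into account,

$$\|p_0u\|_1\le\|u\|_1,\qquad\|p_0u\|_2\le2\|u\|_2,\qquad\|J_0p_0u\|_2\le\sqrt{3/2}\,\|u\|_2 . \tag{4.3}$$

In particular, $\|T^0u\|_1\le\|u\|_1$.

### 4.1 One level

Let $F$ be the first order difference operator

$$Fv=\sum_{i=1}^2\frac{a_i^+-a_i^-}h\cdot\frac{v_i^+-v_i^-}{2h},$$

and let $N_0=J_0^\nu Z_0+\frac18\sum_{i=0}^{\nu-1}J_0^i$. By (3.8), $\|N_0\|\le2\nu$.

**Lemma 4.1** *Let $\eta>0$ be smaller than an absolute constant. Assume that, on a given level,*

$$|a_e-1|\le\eta,\qquad|a_i^+-a_i^-|\le\gamma h,\qquad\gamma h\sqrt\nu\le\eta .$$

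*For $u$ on the next coarser level, set $q=\|u\|_2+\gamma\|u\|_1$. Then*

$$\|Tu\|_2\le\tfrac32\|u\|_2+C\gamma\|u\|_1, \tag{4.4}$$

$$\|Tu-T^0u\|_1\le C\sqrt\nu\,h\,q, \tag{4.5}$$

$$Tu-T^0u=h^2N_0Fp_0u+\mathcal O(\eta\,\nu h^2q). \tag{4.6}$$

**Proof** Let $\mathcal A=4h^{-2}D^{-1}A$, so that $J=I-h^2\mathcal A/8$. One has $\|Fv\|_0\le C\gamma\|v\|_1$. By (3.10), both $h^{-2}Av$ and $\mathcal Av$ are of the form

$$\mathcal Lv-Fv+\mathcal O\bigl(\eta\|v\|_2+\eta\gamma\|v\|_1\bigr). \tag{4.7}$$

Since $Z\Lambda p_0=0$ and $\|Z-Z_0\|\le C\eta$, the vector $z=p_Au-p_0u$ satisfies

$$z=-Z(A-\Lambda)p_0u=h^2Z_0Fp_0u+\mathcal O(\eta h^2q). \tag{4.8}$$

Let $u_i=J^ip_Au$. Their $A$-energies do not exceed that of $p_0u$, so that $\|u_i\|_1\le C\|u\|_1$. By (4.7) and (4.8), both $z$ and $u_1-J_0p_0u$ are $\mathcal O\bigl(h^2(\eta\|u\|_2+\gamma\|u\|_1)\bigr)$. With $\|w\|_2\le8h^{-2}\|w\|_0$ and (4.3), this gives

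$$\|u_0\|_2\le Cq,\qquad\|u_1\|_2\le\bigl(\sqrt{3/2}+C\eta\bigr)\|u\|_2+C\gamma\|u\|_1 .$$

Now $J$ commutes with $\mathcal A$ and is a contraction in the $D$ norm. Hence $\|\mathcal Au_i\|_0\le(1+C\eta)\|\mathcal Au_1\|_0$ for $i\ge1$. By (4.7), the bound for $\|u_1\|_2$ therefore holds for all $u_i$, $i\ge1$, with a larger $C$. This proves (4.4), and shows that $(\mathcal L-\mathcal A)u_i=\mathcal O(q)$ for all $i\ge0$.

Next,

$$u_i-J_0^ip_0u=J_0^iz+\frac{h^2}8\sum_{l=0}^{i-1}J_0^{\,i-1-l}(\mathcal L-\mathcal A)u_l . \tag{4.9}$$

By (4.2), the right hand side has $\|\cdot\|_1$ norm at most $C\sqrt\nu\,hq$ for $i\le\nu$. The case $i=\nu$ is (4.5).

Using (4.2) again, $\|u_l-p_0u\|_1\le C\sqrt\nu\,hq$ for $l\le\nu$. Since $\gamma h\sqrt\nu\le\eta$, (4.7) gives

$$(\mathcal L-\mathcal A)u_l=Fp_0u+\mathcal O(\eta q).$$

Substituting this and (4.8) in (4.9), with $i=\nu$, proves (4.6). ■

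### 4.2 One oscillation

Let $0<\mu\le\frac18$, and let $L$ be the power of two with $\sqrt\nu/\mu\le L<2\sqrt\nu/\mu$. For a level $j$ with $Lh_j\le1$, set $\xi=\pi/(Lh_j)$. Then

$$\tfrac\pi2\mu<\xi h_j\sqrt\nu\le\pi\mu . \tag{4.10}$$

Let $Y$ be the set of odd multiples of $h_j$. We take coefficients of the form

$$a_x(x,y)=1/\varrho(x,y),\qquad a_y(x,y)=1/\varrho(y,x). \tag{4.11}$$

**Lemma 4.2** *There are absolute constants $\mu,\eta,c_1>0$ and $C_1\ge1$ with the following property. Let $m\ge1$, $n=j+m-1$ and $0\le\epsilon,\sigma\le\eta$. Assume that $|1/\varrho-1|\le\eta$ and that, on every line $y\in h_n\mathbb Z$,*

$$\varrho(x,y)=\varrho_0(x,y)+\epsilon\,1_Y(y)\cos\xi x,\qquad|\partial_x\varrho_0|\le\sigma\xi . \tag{4.12}$$

*Let $u$ be an odd function on level $j-1$ with $\|u\|_2\le\sigma\xi\|u\|_1$, and let $v_k=T_k\cdots T_ju$. Then $\|v_k\|_1\ge\frac12\|u\|_1$ for $j\le k\le n$, and*

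$$\|v_n\|_2\le C_1(3/2)^m(\epsilon+\sigma)\,\xi\,\|v_n\|_1, \tag{4.13}$$

$$\|v_n\|_1^2\ge(1+c_1\epsilon^2-C_1\sigma^2)\,\|u\|_1^2 . \tag{4.14}$$

**Proof** Until the last step, constants do not depend on $\mu$ and $\eta$, provided these are small. They never depend on $m$ or $j$. Normalize $\|u\|_1=1$, and set $v_{j-1}=u$, $\tau=\epsilon+\sigma$ and $\delta_k=v_k-T_k^0v_{k-1}$. By (2.1) and (4.10), Lemma 4.1 applies on levels $j,\dots,n$ with $\gamma=2\tau\xi$.

Let $\Pi$ be the projector onto the Fourier modes with frequency $|\theta|_\infty\le2\xi$. Since $L\ge8$, these modes are resolved on all levels $k\ge j-1$. We identify a trigonometric polynomial $W=\Pi W$ with its restrictions to these levels. The norm $\|W\|_0$ does not depend on the level, and $\|W\|_1$ increases with it. Moreover, $\|W\|_1$ and $\|W\|_2$ are uniformly equivalent to $\|\nabla W\|_0$ and $\|\Delta W\|_0$.

On level $k$ one has $p_0W=W-h_k^2Z_0\mathcal LW$. With (4.2), this gives

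$$\|p_0W-W\|_1+\|T_k^0W-W\|_1\le C\sqrt\nu\,h_k\|W\|_2,\qquad\|T_k^0W-W\|_0\le C\nu h_k^2\|W\|_2 . \tag{4.15}$$

*Step 1: a priori bounds.* Let $U$ be the part of $u$ with frequencies $|\theta|_\infty\le\xi/4$. The assumption on $u$ implies that, on level $j-1$,

$$\|u-U\|_1\le C\sigma,\qquad\|u-U\|_0\le C\sigma/\xi .$$

On all levels, $1-C\sigma^2\le\|U\|_1^2\le\pi^2/4$ and $\|U\|_2\le C\sigma\xi$.

As long as $\|v_i\|_1\le2$ for $i<k$, (4.4) gives

$$\|v_k\|_2+q_k\le C(3/2)^{k-j}\tau\xi,\qquad\text{where }q_k=\|v_{k-1}\|_2+\gamma\|v_{k-1}\|_1 . \tag{4.16}$$

Now $v_k-U=T_k^0(v_{k-1}-U)+(T_k^0U-U)+\delta_k$. By (4.5), (4.10) and (4.15),

$$\|v_k-U\|_1\le C\sigma+C\sqrt\nu\sum_{i=j}^kh_i\,(3/2)^{i-j}\tau\xi\le C\tau .$$

For small $\eta$, induction yields $\frac12\le\|v_k\|_1\le2$ for all $k\le n$. Then (4.13) follows from (4.16). We also obtain $\|p_0v_{k-1}-U\|_1\le C\tau$ on level $k$.

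*Step 2: the forcing term.* Let

$$G_1=\sin(\xi x)\,\partial_xU,\qquad G_2=\sin(\xi y)\,\partial_yU,\qquad G=G_1+G_2,$$

and let $f=1_Y(y)\,G_1+1_Y(x)\,G_2$. The spectra of $U$, $G_1$ and $G_2$ are disjoint and lie in $|\theta|_\infty\le\frac54\xi$. Hence $\|G\|_0^2=\frac12\|\nabla U\|_0^2$, and $\|G\|_1\ge c\,\xi$.

Set $e=\sigma+(\mu+\eta)\epsilon$. At a node $(x,y)$ of level $k$, (2.1) and (4.12) give

$$\frac{a_1^+-a_1^-}{h_k}=-a_1^+a_1^-\int\partial_x\varrho(x+th_k,y)\,\varphi(t)\,dt .$$

This differs from $\epsilon\xi\,1_Y(y)\sin\xi x$ by at most $C\xi e$. The vertical direction is symmetric. The central difference quotients of $U$ differ from its derivatives by $\mathcal O(\mu)$. With Step 1, we deduce

$$Fp_0v_{k-1}=\epsilon\xi f+\mathcal O(\xi e).$$

By (4.6) and (4.16),

$$\delta_k=\epsilon\xi h_k^2\,N_0f+\mathcal O\bigl(\nu h_k^2(3/2)^{k-j}\xi e\bigr). \tag{4.17}$$

*Step 3: its low frequency part.* On level $k$, let $\zeta$ equal $0$ at the coarse nodes, $\frac34$ at the midpoints of coarse edges, and $1$ at the centres of coarse cells. Then $\Lambda\zeta=1$ at all nodes of the first block.

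For $W=\Pi W$, one has $\Lambda(\zeta W)=W\Lambda\zeta+\mathcal O(h_k\|W\|_1)$. Applying $Z_0$ gives $\zeta W=Z_0W+\mathcal O(\mu\|W\|_0)$. By symmetry, $\|\Pi(Z_0-\zeta)\|\le C\mu$. Also, $\|\Pi(J_0^i-I)\|\le C\mu^2$ for $i\le\nu$, by (4.10). Therefore

$$\Pi N_0f=\Pi\bigl((\tfrac\nu8+\zeta)f\bigr)+\mathcal O(\nu\mu).$$

The function $(\frac\nu8+\zeta)1_Y(y)$ has period $2h_j$ in both variables, so that its frequencies lie in $L\xi\,\mathbb Z^2$. When it multiplies $G_1$, only its mean $\alpha_k$ contributes to the range of $\Pi$. The same holds for $G_2$, with the same mean. Thus

$$\Pi N_0f=\alpha_kG+\mathcal O(\nu\mu),\qquad0\le\alpha_k\le2\nu,\qquad\alpha_j\ge\nu/16 . \tag{4.18}$$

The signs matter here: the later levels cannot cancel the contribution of level $j$.

*Step 4: summation over the levels.* By translation invariance, $T_k^0$ maps each coarse mode into the span of its four fine aliases. Hence $\Pi T_k^0=t_k\Pi$ for a Fourier multiplier $t_k$, and $|t_k(\theta)-1|\le C\nu h_k^2|\theta|^2$ by (4.15). It follows that, on $|\theta|_\infty\le2\xi$,

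$$|t_n\cdots t_k-1|\le C\nu h_k^2|\theta|^2\le C\mu^2 .$$

We have

$$\Pi v_n=t_n\cdots t_j\,\Pi u+\sum_{k=j}^nt_n\cdots t_{k+1}\,\Pi\delta_k .$$

By Step 1, the first term is $U+\mathcal O(\sigma/\xi)$. Inserting (4.17) and (4.18) in the sum, and using (4.10), we find

$$\Pi v_n=U+\alpha G+E,$$

where

$$\alpha=\epsilon\xi\sum_k\alpha_kh_k^2\ge c\mu^2\epsilon/\xi,\qquad\|E\|_0\le C\bigl(\sigma+\mu^2(\mu+\eta)\epsilon\bigr)/\xi .$$

*Step 5: the energy gain.* Since $U$ and $G$ have disjoint spectra,

$$\|v_n\|_1^2\ge\|\Pi v_n\|_1^2=\|U\|_1^2+2\langle\mathcal LU,E\rangle+\|\alpha G+E\|_1^2 .$$

The first term is at least $1-C\sigma^2$, and the second is at least $-C\sigma(\sigma+\epsilon)$. As $\|E\|_1\le C\xi\|E\|_0$,

$$\|\alpha G+E\|_1\ge\mu^2\bigl(c-C(\mu+\eta)\bigr)\epsilon-C\sigma .$$

Now fix $\mu$ and $\eta$ so small that $C(\mu+\eta)\le c/2$. The third term is then at least $c^2\mu^4\epsilon^2/8-C\sigma^2$. Young's inequality, applied to the product $\sigma\epsilon$, gives (4.14). ■

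### 4.3 Proof of Theorem 2.1 (ii)

Decrease $\eta$, if needed, so that $\eta\le1$, $c_1\eta^2\le1$ and $C_1\eta^2\le\frac12$. Fix an absolute constant $m$ such that $\vartheta=C_1(3/4)^m$ satisfies $\vartheta\le\frac12$ and $32C_1\vartheta^2\le c_1$. For $s\ge0$, let

$$j_s=j_0+sm,\qquad\xi_s=\pi/(Lh_{j_s}),\qquad H_s=h_{j_s+m-1}.$$

Here $j_0$ depends only on $\nu$ and is so large that $\eta\,\xi_0\ge\sqrt2\,\pi$.

*The coefficient.* For $b=0,1,\dots$, let

$$I_b=\{s:\ 2^{-b}\le\omega(H_s)<2^{1-b}\}.$$

These are consecutive finite intervals, possibly empty. We *retain* $b$ if $I_b$ has more than $b$ elements. We set $\epsilon_s=\frac\eta{24}2^{-b}$ if $s\in I_b$ with $b$ retained, and $\epsilon_s=0$ otherwise.

For retained $b$, let $\overline H_b=\min_{s\in I_b}H_s$. Define $g_b(x,y)$ on the lines $y\in\overline H_b\mathbb Z$ by

$$g_b(x,y)=\begin{cases}\epsilon_s\cos\xi_sx&\text{if }y\text{ is an odd multiple of }h_{j_s}\text{ for some }s\in I_b,\\0&\text{otherwise,}\end{cases}$$

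and interpolate linearly in $y$ between these lines. Let $\varrho=1+\sum_bg_b$, and define $a_x,a_y$ by (4.11). The function $\varrho$ is even and 2-periodic in each variable.

Since $2^{-b}\le\omega(\overline H_b)\le\omega(1)$, we have $|\varrho-1|\le\frac\eta{12}\omega(1)$. For $|z-z'|_\infty=t$,

$$|g_b(z)-g_b(z')|\le\tfrac\eta8\,2^{-b}\min(1,t/\overline H_b).$$

The terms $2^{-b}$ with $\overline H_b\le t$ add up to at most $2\omega(t)$. If $b'<b$ are retained, then $\overline H_b\le2^{-b-1}\overline H_{b'}$. Hence $2^{-b}/\overline H_b$ at least doubles from one retained index to the next. The terms $2^{-b}t/\overline H_b$ with $\overline H_b>t$ thus add up to at most twice the last one, and this last one is at most $\omega(t)$ by concavity.

Therefore $\varrho$ has modulus $\frac\eta2\omega$. Consequently, $a_x$ and $a_y$ have modulus $\omega$, and they differ from 1 by at most $\frac\eta6\omega(1)$.

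*The growth.* Let $\sigma_0=\eta$ and $\sigma_{s+1}=\vartheta(\sigma_s+\epsilon_s)$. Then $\sigma_s\le\eta$. Since $\vartheta\ge2^{-m}$, induction gives $\sum_{i<s}\epsilon_i\xi_i\le\sigma_s\xi_s$.

On the lines $y\in H_s\mathbb Z$, the oscillations with index larger than $s$ vanish. Those with index less than $s$ contribute at most $\sum_{i<s}\epsilon_i\xi_i$ to $|\partial_x\varrho|$. Thus (4.12) holds with $(j,\xi,\epsilon,\sigma)=(j_s,\xi_s,\epsilon_s,\sigma_s)$.

Start from $u=\sin\pi x\,\sin\pi y$ on level $j_0-1$. It satisfies $\|u\|_2\le\sqrt2\,\pi\|u\|_1\le\sigma_0\xi_0\|u\|_1$. Let $v_k=T_k\cdots T_{j_0}u$. By (4.13), the output of each application of Lemma 4.2 satisfies the assumption of the next one.

From $\sigma_{s+1}^2\le2\vartheta^2(\sigma_s^2+\epsilon_s^2)$, we get

$$\sum_{s<S}\sigma_s^2\le2\eta^2+4\vartheta^2\sum_{s<S}\epsilon_s^2 .$$

Also, $\log(1+c_1\epsilon_s^2-C_1\sigma_s^2)\ge\frac12c_1\epsilon_s^2-2C_1\sigma_s^2$. Hence (4.14) and the choice of $m$ give

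$$\|v_k\|_1^2\ge c\,\|u\|_1^2\,\exp\Bigl(\frac{c_1}4\sum_{s<S}\epsilon_s^2\Bigr)\qquad\text{for }j_S\le k<j_{S+1}. \tag{4.19}$$

On the levels below $j_0$ one has $A_k=\Lambda_k$. So $M_{j_0-1}$ is a positive definite matrix that depends only on $\nu$, and $M_{j_0-1}\ge c_\nu uu^t$. By (4.1), $M_k\ge c_\nu v_kv_k^t$, whence

$$\lambda_{\max}(M_kA_k)\ge c_\nu\,v_k^tA_kv_k\ge\tfrac12c_\nu\|v_k\|_1^2 . \tag{4.20}$$

Take $k=\ell-1$. The indices $b$ that are not retained contribute at most $\sum_bb\,4^{1-b}$ to $\sum_s\omega(H_s)^2$. Since $\omega$ is nondecreasing and at most 1,

$$\sum_{s<S}\epsilon_s^2\ge c\sum_{s<S}\omega(H_s)^2-C\ge\frac cm\,(\Sigma_\ell-j_0-m)-C .$$

Finally, 1 is an eigenvalue of $B_\ell^{-1}A_\ell$, so that (2.4) gives

$$\kappa(B_\ell^{-1}A_\ell)\ge\tfrac12\lambda_{\max}(M_{\ell-1}A_{\ell-1}).$$

With (4.19) and (4.20), this proves (ii) for $\ell>j_0$. The remaining values of $\ell$ are covered by decreasing $c_\nu$. ■

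The example also shows that the exponent in (3.3) has the right order for large $\mathcal E$, even when $\epsilon_k\to0$.

## 5 Practical issues

### 5.1 The standard V cycle

Theorem 2.1 also holds for $\kappa(M_\ell A_\ell)$ when $M_\ell$ is the usual geometric V cycle on the matrices (2.1), that is, (2.3) with bilinear interpolation and $K_k=J_k^\nu$.

In Section 3, it suffices to set $Z=0$ and $n=\ell$. In Section 4, replace $p_A$ and $p_0$ by $p_k$, and set $Z_0$, $z$ and $\zeta$ to zero.

The estimates (4.15) remain true, because the interpolation error is a combination of second differences. So does (4.3), with $\sqrt2<\frac32$ as the last constant. Indeed, in one dimension, $\Lambda_kp_ku$ equals $\frac12\Lambda_{k-1}u$ on the coarse nodes and vanishes elsewhere, and $p_k$ has Euclidean norm $\sqrt2$. Applying this to each two-dimensional Fourier mode gives $\|p_ku\|_2\le\sqrt2\,\|u\|_2$.

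Lastly, $\lambda_{\min}(M_\ell A_\ell)\le1$, because $p_\ell^tK_\ell^t$ has a nontrivial kernel and $\overline N_\ell\le A_\ell^{-1}$.

### 5.2 Choice of the coarse grid matrices

The exponential growth is caused by averaging over lines. Suppose that the area averaged matrices $\widehat A_k$ of Section 3, which also have five points, are used on the levels $k<\ell$. Then $\mathcal E=0$, and (3.3), (3.6) and (3.12) give

$$\kappa(B_\ell^{-1}A_\ell)\le C_{\nu,\chi}(1+\Sigma_\ell).$$

This is $\mathcal O(\ell)$ for any coefficients in $[\chi^{-1},\chi]$, in line with the regularity free bounds for variational methods [3]. For smoother coefficients, see also [2].

For sparsified Galerkin hierarchies with bounded $\beta$ and $\beta'$, Section 3 shows that optimality is preserved by a relative error of order $\ell^{-1/2}$ on each level. A bound on $\sum\epsilon_k$ would require order $\ell^{-1}$. Note that these errors are measured against the reference hierarchy, and not against the Galerkin product of the previous, already perturbed, matrix.

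### 5.3 Other discretizations and limitations

The proof of Theorem 2.1 (i) is unchanged, up to constants, if the finest weights are other local averages of the coefficients, as in the box scheme used in [9]. For a given $h$, any positive edge weights arise in that scheme from piecewise constant $a_x$ and $a_y$. The lower bound of Corollary 2.1 thus carries over to it, with such coefficients.

The lower bound is a worst case result. Its coefficients are adapted to the grids and to $\nu$, they have $a_x\ne a_y$, and we have not estimated the exponent $c$ numerically. It is proved for damped Jacobi smoothing in two dimensions. The analysis of (2.2) assumes exact solves with $A_{11}$, and does not cover the incomplete factorizations used in the experiments of [9].
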